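# Null Controllability by Noise Controls Alone for Parabolic Equations with Dynamic Boundary Conditions and Diffusion-Driven Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an anisotropic parabolic equation with dynamic boundary conditions and bounded adapted lower-order coefficients. It is known to be null controllable by a control in the drift together with two controls in the noise, the latter acting on the whole bulk and the whole surface. We ask whether the drift control can be omitted. This is impossible for deterministic coefficients, and for every Galerkin approximation. We prove that it is possible if the difference between the surface and bulk potentials, or one of its time derivatives, has a nonvanishing Brownian part. This condition, and some regularity of the coefficients, are needed only near one boundary point, on one time interval, and with positive probability. The proof gives an observability inequality in which only the martingale integrands of the backward equation are observed.

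There are two applications, both without convection. If the bulk potential is constant in space and the difference of the potentials is an analytic function of a diffusion with analytic coefficients, the noise controls suffice if and only if this difference is not deterministic. If the only potential is a surface potential $f(W(t))$, with $f\in C^2$ periodic and nonconstant, one control in the bulk noise suffices, and the logarithm of the small-time cost is of exact order $1/T$.

## 1. Introduction and Main Results

Let $T>0$ and let $G\subset\mathbb R^N$, $N\ge2$, be a bounded connected open set with smooth boundary $\Gamma$ and outer unit normal $\nu$. Write $Q=(0,T)\times G$ and $\Sigma=(0,T)\times\Gamma$. Let $W$ be a real Brownian motion on $(\Omega,\mathcal F,\mathbb P)$ with augmented natural filtration $(\mathcal F_t)$. Since $\mathcal F_0$ is trivial, initial states are deterministic. We use the spaces
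$$\mathbb L^2=L^2(G)\times L^2(\Gamma),\qquad \mathbb H^k=\{(y,y_\Gamma)\in H^k(G)\times H^k(\Gamma):\ y_\Gamma=y|_\Gamma\}\quad(k=1,2),$$
and $\|\cdot\|$ is the norm of $\mathbb L^2$.

The matrices $\mathcal A\in C^2(\overline G)$ and $\mathcal A_\Gamma\in C^1(\Gamma)$ are deterministic, symmetric and uniformly positive definite, and $\mathcal A_\Gamma$ preserves the tangent spaces. We set $\partial_\nu^{\mathcal A}y=\mathcal A\nabla y\cdot\nu$. The coefficients $a_1,B_1$ in $Q$ and $a_2,B_2$ on $\Sigma$ are bounded and progressively measurable, with $B_2$ tangential.

Boulite, Elgrou, Maniar and Rhandi [3] proved that, for every nonempty open $G_0\Subset G$, the system
$$\begin{cases}dy-\nabla\cdot(\mathcal A\nabla y)\,dt=(a_1y+B_1\cdot\nabla y+\mathbb 1_{G_0}u)\,dt+v_1\,dW&\text{in }Q,\\ dy_\Gamma-\nabla_\Gamma\cdot(\mathcal A_\Gamma\nabla_\Gamma y_\Gamma)\,dt+\partial_\nu^{\mathcal A}y\,dt=(a_2y_\Gamma+B_2\cdot\nabla_\Gamma y_\Gamma)\,dt+v_2\,dW&\text{on }\Sigma,\\ y_\Gamma=y|_\Gamma,\qquad (y,y_\Gamma)(0)=\mathbf y_0\in\mathbb L^2\end{cases}\tag{1.1}$$
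is null controllable by three adapted square integrable controls $(u,v_1,v_2)$. The noise controls $v_1,v_2$ compensate for the randomness of the coefficients, and it is asked in [3] whether they can be removed.

We ask the opposite question: **can one remove $u$?** We write **(NE)** for system (1.1) with $u=0$, and set $\mathbf y=(y,y_\Gamma)$ and $\mathbf v=(v_1,v_2)$.

Two observations suggest a negative answer. If the coefficients are deterministic, $\mathbb E\mathbf y$ does not depend on $\mathbf v$. If they are random but (NE) is replaced by a Galerkin approximation, then $\mathbf y(T)=0$ forces $\mathbf y_0=0$, by uniqueness for backward stochastic differential equations [18]. Nevertheless, the answer is positive for $a_1=0$, $B_1=B_2=0$, $a_2=\sin W(t)$, and for a large class of other coefficients.

The adjoint system, with unknowns $\mathbf z=(z,z_\Gamma)$ and $\mathbf Z=(Z,\widehat Z)$, is
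$$\begin{cases}dz+\nabla\cdot(\mathcal A\nabla z)\,dt=(-a_1z+\nabla\cdot(zB_1))\,dt+Z\,dW&\text{in }Q,\\ dz_\Gamma+\nabla_\Gamma\cdot(\mathcal A_\Gamma\nabla_\Gamma z_\Gamma)\,dt-\partial_\nu^{\mathcal A}z\,dt=(-a_2z_\Gamma-zB_1\cdot\nu+\nabla_\Gamma\cdot(z_\Gamma B_2))\,dt+\widehat Z\,dW&\text{on }\Sigma,\\ z_\Gamma=z|_\Gamma,\qquad\mathbf z(T)=\mathbf z_T\in L^2_{\mathcal F_T}(\Omega;\mathbb L^2).\end{cases}\tag{1.2}$$
Solutions of (1.1) and (1.2) are the weak solutions of [3].

**Assumption (H).** There exist

- an integer $n\ge0$ and numbers $\beta\in(3/4,1)$, $R\ge1$;
- an interval $I=[T_1,T_2]\subset[0,T]$ with $0<|I|\le1$, and an open ball $U$ centred at a point $x_0\in\Gamma$;
- adapted processes $\kappa_1$ and $\kappa_2$, with values in $C^1(\overline G)$ and $C^1(\Gamma)$;
- an event $\Omega_0$ of positive probability,

such that the following holds on $\Omega_0$, for $i=1,2$, with $U_1=U\cap G$ and $U_2=U\cap\Gamma$:
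$$\|a_i\|_{C^n(I;L^\infty(U_i))}+\|B_i\|_{C^{n+\beta}(I;W^{1,\infty}(U_i))}+\sup_I\|\kappa_i\|_{C^1}+[W]_{C^{\beta-1/2}(I)}\le R,\tag{H1}$$
$$\big\|\partial_t^na_i(t')-\partial_t^na_i(t)-\kappa_i(t)(W(t')-W(t))\big\|_{L^\infty(U_i)}\le R\,(t'-t)^\beta\quad\text{for }t<t'\text{ in }I,\tag{H2}$$
$$|\kappa_2-\kappa_1|\ge1/R\quad\text{on }I\times U_2.\tag{H3}$$

The bound on $W$ can always be arranged by increasing $R$ and shrinking $\Omega_0$. Condition (H2) says that $\partial_t^na_i$ is controlled by $W$ in the sense of Gubinelli [7]. The essential condition is (H3): the two potentials respond differently to the noise.

Throughout, $C,p\ge1$, $c>0$ and $\theta\in(0,1)$ are constants that may change from line to line. They depend on $G,\mathcal A,\mathcal A_\Gamma$, the sup norms of the coefficients, and $n,\beta,R,U$. They do not depend on $T$, $I$, $\Omega_0$ or the sample point.

**Theorem 1.1.** *Assume (H). Let $s\in[0,T_1]$ and $\pi_0\in(0,1]$ satisfy $\mathbb P(\Omega_0\mid\mathcal F_s)\ge\pi_0$ a.s. Then every solution of (1.2) satisfies*
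$$\mathbb E\|\mathbf z(s)\|^2\le\pi_0^{-C}\,e^{C(T-s+1/|I|)}\;\mathbb E\int_s^T\Big(\|Z\|_{L^2(G)}^2+\|\widehat Z\|_{L^2(\Gamma)}^2\Big)dt.\tag{1.3}$$
*In particular, (1.3) holds with $s=0$ and $\pi_0=\mathbb P(\Omega_0)$.*

Compared with [3, Proposition 5.1], the state $z$ is no longer observed anywhere.

**Theorem 1.2.** *Assume (H). For every $\mathbf y_0\in\mathbb L^2$ there is $\mathbf v\in L^2_{\mathcal F}(0,T;\mathbb L^2)$ such that the solution of (NE) satisfies $\mathbf y(T)=0$ a.s. and*
$$\mathbb E\int_0^T\|\mathbf v\|^2dt\le\mathbb P(\Omega_0)^{-C}e^{C(T+1/|I|)}\|\mathbf y_0\|^2 .$$
*Moreover, (NE) is approximately controllable: the terminal states reachable from any $\mathbf y_0$ are dense in $L^2_{\mathcal F_T}(\Omega;\mathbb L^2)$.*

For potentials driven by an analytic diffusion, which may be degenerate, we obtain a characterization.

**Theorem 1.3.** *Let $X$ solve the Stratonovich equation $dX=b_0(X)\,dt+b_1(X)\circ dW$ in $\mathbb R^d$ on $[0,T]$, with real analytic $b_0,b_1$ and deterministic $X(0)$. Let $H:\mathbb R^d\to C^1(\Gamma)$ be real analytic and bounded in the sup norm, and let $a$ be a bounded progressively measurable scalar process. Suppose that*
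$$B_1=B_2=0,\qquad a_1(t,\cdot)=a(t),\qquad a_2(t,\cdot)=a(t)+H(X(t)).$$

1. *If $H(X(t))$ is not deterministic for some $t\in[0,T]$, then (NE) is null and approximately controllable at time $T$.*
2. *Otherwise, (NE) is not approximately controllable, and no $\mathbf y_0\ne0$ can be steered to zero.*

For example, the first case applies to $a_1=0$ and $a_2(t)=\sin\int_0^tW$, whose paths are $C^1$.

In the periodic case one control is enough, and the cost has the same order as for the deterministic heat equation.

**Theorem 1.4.** *Let $a_1=0$, $B_1=B_2=0$ and $a_2=f(W(t))$, where $f\in C^2(\mathbb R)$ is periodic and nonconstant. For every $T>0$ and $\mathbf y_0\in\mathbb L^2$ there is $v_1\in L^2_{\mathcal F}(0,T;L^2(G))$ such that the solution of (1.1) with $u=0$ and $v_2=0$ satisfies $\mathbf y(T)=0$ a.s., and*
$$\mathbb E\iint_Q|v_1|^2\,dx\,dt\le e^{C(1+1/T)}\|\mathbf y_0\|^2.$$
*Conversely, there is a unit vector $\mathbf y_0$ such that, for all small $T$, every null control of (NE) satisfies $\mathbb E\int_0^T\|\mathbf v\|^2dt\ge e^{c/T}$. Here $C$ and $c$ depend only on $G,\mathcal A,\mathcal A_\Gamma$ and $f$.*

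Outside the class of Theorem 1.3, randomness alone is not sufficient. Any delay in the coefficients destroys null controllability.

**Proposition 1.1.** *Suppose that the coefficients are progressively measurable for the filtration $(\mathcal F_{(t-\delta)^+})$, for some $\delta>0$. If a solution of (NE) satisfies $\mathbf y(T)=0$ a.s., then $\mathbf y_0=0$.*

The proof of Theorem 1.1 has three parts.

- We solve the adjoint equation path by path, ignoring adaptedness. The resulting process $\boldsymbol\zeta$ is adapted up to an error bounded by $\mathbf Z$.
- The pair $(\kappa_1\zeta,\kappa_2\zeta_\Gamma)$ violates the trace condition that defines $\mathbb H^1$, so it has a slowly decaying high-frequency tail. Through this tail, $\boldsymbol\zeta(t)$ depends on the increments of $W$ just after $t$. This is compatible with approximate adaptedness only if $\zeta_\Gamma$ is small near $x_0$.
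- We propagate this smallness to the whole domain and iterate in time along suitable sample paths.

**Earlier work.** Null controllability with dynamic boundary conditions was established in the deterministic case by Maniar, Meyries and Schnaubelt [16]; see [4] for anisotropic diffusion and convection. For stochastic equations, Tang and Zhang [19] obtained null controllability by adding a control in the noise. This approach was extended to dynamic boundary conditions in [2, 3].

Much subsequent work tries to remove the noise control. Positive results include [13] for space-independent coefficients, [14, 12] for analytic coefficients on the torus, and [9] for certain cylindrical noises. A counterexample is given in [10]. Lü and Wang [15] convert samplewise drift controls into adapted ones by means of a noise control, and Lemma 2.2 below is a dual form of their samplewise comparison. All these controllability results use a control in the drift. We know of no earlier null controllability theorem for a forward stochastic parabolic equation in which no control enters the drift.

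The principle that Brownian roughness detects an integrand underlies Norris' lemma and its pathwise version by Hairer and Pillai [8]. Here it is applied to a spatial singularity of a backward solution. Section 4 uses the classical Carleman argument for the lateral Cauchy problem (see [20]) and Miller's telescoping method [17].

**Remark 1.1.** In Theorem 1.4, the equation for $\mathbb E\mathbf y$ contains the covariance of $a_2$ and $y_\Gamma$, and the control acts on the mean through this term. With Dirichlet or Neumann conditions, a space-independent random potential can be removed by an integrating factor, and noise controls cannot steer a nonzero state to zero. In the bulk–surface system, the difference $a_2-a_1$ survives this transformation.

**Remark 1.2.** As in [3], the noise controls are not localized. We do not claim that (H) is necessary in general, and we do not treat control by $v_2$ alone.

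Section 2 collects preliminary results. Section 3 estimates the boundary trace, and Section 4 proves Theorem 1.1. Section 5 contains the proofs of Theorems 1.2 and 1.3 and of Proposition 1.1. Theorem 1.4 is proved in Section 6.

## 2. Preliminaries

The operator
$$\mathbf L\mathbf y=\mathbf y+\big(-\nabla\cdot(\mathcal A\nabla y),\ -\nabla_\Gamma\cdot(\mathcal A_\Gamma\nabla_\Gamma y_\Gamma)+\partial_\nu^{\mathcal A}y\big)$$
is self-adjoint in $\mathbb L^2$, with $\mathbf L\ge1$, $D(\mathbf L)=\mathbb H^2$ and $D(\mathbf L^{1/2})=\mathbb H^1$; see [3, Proposition 2.1] and [4, 16]. Its resolvent is compact. We put
$$\|\mathbf y\|_j=\|\mathbf L^{j/2}\mathbf y\|,\qquad \Pi_\Lambda=\mathbb 1_{(\Lambda,\infty)}(\mathbf L).$$
The operator
$$\mathbf B(t)\mathbf y=\mathbf y+(a_1y+B_1\cdot\nabla y,\ a_2y_\Gamma+B_2\cdot\nabla_\Gamma y_\Gamma)$$
is uniformly bounded from $\mathbb H^1$ to $\mathbb L^2$. Systems (NE) and (1.2) read
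$$d\mathbf y=(-\mathbf L+\mathbf B)\mathbf y\,dt+\mathbf v\,dW,\qquad d\mathbf z=(\mathbf L-\mathbf B^*)\mathbf z\,dt+\mathbf Z\,dW.$$

For each sample point, let $\Phi(t',t)$ be the evolution operator of $\mathbf y'=(-\mathbf L+\mathbf B)\mathbf y$. The *pathwise adjoint solution* is
$$\boldsymbol\zeta(t)=(\zeta(t),\zeta_\Gamma(t))=\Phi(T,t)^*\mathbf z_T .$$
It solves $\boldsymbol\zeta'=(\mathbf L-\mathbf B^*)\boldsymbol\zeta$. For $t\le t'$, the energy estimate gives
$$\|\Phi(t',t)\|\le e^{C(t'-t)},\qquad\|\boldsymbol\zeta(t)\|^2+\int_t^{t'}\|\boldsymbol\zeta\|_1^2\,dr\le e^{C(t'-t)}\|\boldsymbol\zeta(t')\|^2.\tag{2.1}$$

We fix an extension operator $\mathcal E$, obtained by extending constantly along normals and cutting off. It is a right inverse of the trace and is bounded from $L^2(\Gamma)$ to $L^2(G)$ and from $H^1(\Gamma)$ to $H^1(G)$.

We shall use three known deterministic results.

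**Lemma 2.1.** *Fix a sample point, and let $J=(t',t'+\ell)\subset(0,T)$ with $\ell\le1$.*

*(i) The operators $\Phi(t'',t)$, $t\le t''$, and their adjoints are injective.*

*(ii) For every nonempty open $G_0\Subset G$ we have $\|\boldsymbol\zeta(t')\|\le e^{C/\ell}\|\zeta\|_{L^2(J\times G_0)}$, where $C$ also depends on $G_0$.*

*(iii) Let $\mathcal B$ be a ball, let $\mathcal A\in C^2(\overline{\mathcal B})$ be symmetric and positive definite, and let $\mathcal O\Subset\mathcal B$ be open and nonempty. There are a constant $C$ and a positive $\Theta\in C(\overline{\mathcal B})$, both independent of $J$, with the following properties. The function $\Theta$ equals a constant $\Theta_*$ on $\partial\mathcal B$, and $\Theta<\Theta_*$ in $\mathcal B$. For $\mu\ge C/\ell$, put*
$$\rho(t)=\frac{\mu\ell^2}{4(t-t')(t'+\ell-t)}\ \ge\mu .$$
*If $w\in L^2(J;H^1(\mathcal B))$ solves $\partial_tw+\nabla\cdot(\mathcal A\nabla w)=F_0+\nabla\cdot F$ with $F_0,F\in L^2$, and $w,F$ vanish near $\partial\mathcal B$, then*
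$$\iint_{J\times\mathcal B}\rho^3e^{-2\rho\Theta}w^2\le C\iint_{J\times\mathcal B}e^{-2\rho\Theta}\big(\mathbb 1_{\mathcal O}\rho^3w^2+F_0^2+\rho^2|F|^2\big).$$

Part (i) follows from the classical backward uniqueness theorem [1]: if $\phi\in H^1(\mathbb L^2)\cap L^2(\mathbb H^2)$ satisfies $\|\phi'+\mathbf L\phi\|\le C\|\phi\|_1$ and vanishes at the final time, then $\phi\equiv0$. One applies it to forward solutions away from their initial time, and to $\mathbf L^{-1/2}\boldsymbol\zeta$ after reversing time.

Part (ii) is the deterministic case of [3, Proposition 5.1], and also follows from the Carleman estimate in [4, Section 3]. Part (iii) is the estimate of Imanuvilov and Yamamoto [11]. With this dependence on $\ell$, it is the compactly supported case of [4, Section 3] and [3, Theorem 1.1].

**Lemma 2.2.** *For every $t\in[0,T]$,*
$$\mathbb E\big[\|\boldsymbol\zeta(t)-\mathbf z(t)\|^2\,\big|\,\mathcal F_t\big]\le e^{C(T-t)}\,\mathbb E\Big[\int_t^T\|\mathbf Z\|^2dr\,\Big|\,\mathcal F_t\Big].$$

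*Proof.* For $\mathbf e\in\mathbb L^2$, the process $r\mapsto\Phi(r,t)\mathbf e$ is adapted. Itô's formula for its product with $\mathbf z$ gives
$$\langle\boldsymbol\zeta(t)-\mathbf z(t),\mathbf e\rangle=\int_t^T\langle\Phi(r,t)^*\mathbf Z(r),\mathbf e\rangle\,dW(r).$$
Apply the conditional Itô isometry, sum over an orthonormal basis, and use (2.1). ∎

The next lemma shows that a mismatch between the two components of a pair is visible at arbitrarily high frequencies.

**Lemma 2.3.** *Let $\mathbf e=(e,e_\Gamma)$ satisfy $\|e\|_{H^1(G)}+\|e_\Gamma\|_{H^1(\Gamma)}\le M$. Then, for all $\Lambda\ge1$,*
$$\big\|e_\Gamma-e|_\Gamma\big\|_{L^2(\Gamma)}^6\le CM^5\Lambda^{3/4}\|\Pi_\Lambda\mathbf e\|_{-1}.$$

*Proof.* For $0<\varepsilon\le1$, set $\chi_\varepsilon=(1-\operatorname{dist}(\cdot,\Gamma)/\varepsilon)_+$ and
$$\mathbf e_\varepsilon=\big(e+\chi_\varepsilon(\mathcal Ee_\Gamma-e),\,e_\Gamma\big)\in\mathbb H^1 .$$
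The $L^2$ norm of a function $w$ on $\{\operatorname{dist}(\cdot,\Gamma)<\varepsilon\}$ is at most $C\varepsilon^{1/2}\|w\|_{H^1(G)}$. Hence $\|\mathbf e-\mathbf e_\varepsilon\|\le C\varepsilon^{1/2}M$ and $\|\mathbf e_\varepsilon\|_1\le C\varepsilon^{-1/2}M$. Taking $\varepsilon=\Lambda^{-1/2}$ gives
$$\|\Pi_\Lambda\mathbf e\|\le C\Lambda^{-1/4}M,\qquad\|(1-\Pi_\Lambda)\mathbf e\|_1\le C\Lambda^{1/4}M.\tag{2.2}$$

Let $\jmath=\|e_\Gamma-e|_\Gamma\|_{L^2(\Gamma)}$. Since $(1-\Pi_\Lambda)\mathbf e\in\mathbb H^1$, the pair $\Pi_\Lambda\mathbf e$ has the same mismatch as $\mathbf e$. By (2.2), its bulk component has $H^1$ norm at most $C\Lambda^{1/4}M$. The trace inequality
$$\|w\|_{L^2(\Gamma)}^2\le C\|w\|_{L^2(G)}\|w\|_{H^1(G)}\tag{2.3}$$
therefore yields $\jmath^2\le C\Lambda^{1/4}M\|\Pi_\Lambda\mathbf e\|$.

For $K\ge1$, splitting the spectrum at $K\Lambda$ gives
$$\|\Pi_\Lambda\mathbf e\|\le(K\Lambda)^{1/2}\|\Pi_\Lambda\mathbf e\|_{-1}+C(K\Lambda)^{-1/4}M.$$
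Put $x=\Lambda^{3/4}\|\Pi_\Lambda\mathbf e\|_{-1}$. Then $\jmath^2\le CM(K^{1/2}x+K^{-1/4}M)$, and $x\le C_0M$ by (2.2). Take $K=(C_0M/x)^{4/3}$, or let $K\to\infty$ if $x=0$. We obtain $\jmath^2\le CM^{5/3}x^{1/3}$. ∎

**Lemma 2.4.** *Let $\mathbf X$ be a centred Gaussian vector in $\mathbb L^2$ with $V^2=\mathbb E\|\mathbf X\|^2$. Then $\mathbb P(\|\mathbf X-\mathbf x\|<\varepsilon V)\le2\varepsilon$ for all $\mathbf x\in\mathbb L^2$ and $\varepsilon>0$.*

*Proof.* We may assume $V>0$. If $\lambda_i$ are the eigenvalues of the covariance, then for $r>0$
$$\mathbb Ee^{-r\|\mathbf X-\mathbf x\|^2}\le\prod_i(1+2r\lambda_i)^{-1/2}\le(2rV^2)^{-1/2}.$$
With $r=(\varepsilon V)^{-2}$, Markov's inequality bounds the probability by $e\varepsilon/\sqrt2\le2\varepsilon$. ∎

**Lemma 2.5.** *Let $p\ge1$, $q=\frac{p+2}{p+1}$, $K\ge p+1$ and $\eta_k=\exp(-Kq^k)$. Then $\sum_{k\ge0}\eta_k\le2e^{-K}$. If $D\ge0$ and a bounded nonnegative sequence satisfies $x_k\le\eta_kx_{k+1}+\eta_k^{-p}D$ for all $k\ge0$, then $x_0\le2e^{pK}D$.*

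*Proof.* The first claim follows from $Kq^k\ge K+k$. Since $\eta_k^{p+2}=\eta_{k+1}^{p+1}$, we have $\eta_k^{p+1}x_k-\eta_{k+1}^{p+1}x_{k+1}\le\eta_kD$. Now sum over $k$. ∎

On an interval $[t',t'+\ell]$, we use this lemma with the times
$$t_k=t'+\ell(1-q^{-k}),\qquad\tau_k=t_{k+1}-t_k=\frac{\ell q^{-k}}{p+2}.\tag{2.4}$$
For these times, $\eta_k\le e^{-C/\tau_k}$ holds for all $k$ as soon as $K\ge C(p+2)/\ell$.

## 3. Intermediate Estimate for the Boundary Trace

In this section and the next we assume (H). Fix $s\le T_1$, a solution of (1.2), and an event $\Omega_1\in\mathcal F_s$ of positive probability. Put $\mathbb Q=\mathbb P(\cdot\mid\Omega_1)$; when $s=0$, this is just $\mathbb P$. Under $\mathbb Q$, the increments of $W$ after any time $t\ge s$ are still Brownian and independent of $\mathcal F_t$. By Lemma 2.2,
$$D^2:=\sup_{s\le t\le T}\mathbb E_{\mathbb Q}\|\boldsymbol\zeta(t)-\mathbf z(t)\|^2\le e^{C(T-s)}\,\mathbb E_{\mathbb Q}\int_s^T\|\mathbf Z\|^2dt.\tag{3.1}$$

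Given $[t_0,t_0+\tau]\subset I$, set
$$J_1=[t_0,t_0+\tau/2],\qquad J_2=[t_0+\tau/8,t_0+\tau/4],\qquad M=C\tau^{-p}\|\boldsymbol\zeta(t_0+\tau)\|.$$
The constants in the random quantity $M$ will be increased finitely many times. Let $U_0$ be the ball concentric with $U$ of half its radius, and let $\Gamma_0=\Gamma\cap U_0$.

**Lemma 3.1.** *Fix $\chi\in C_c^\infty(U)$. Let $\boldsymbol\phi=\chi\boldsymbol\zeta$, and let $S(t)$ be componentwise multiplication by $(\chi\kappa_1(t),\chi\kappa_2(t))$. On $\Omega_0$, with constants depending also on $\chi$,*
$$\|\boldsymbol\phi\|_{C^{n+\beta}(J_1;\mathbb H^1)}+\|\boldsymbol\phi\|_{C^{n+5/4}(J_1;\mathbb L^2)}+\|\boldsymbol\phi\|_{C^n(J_1;\mathbb H^2)}\le M.\tag{3.2}$$
*Moreover, $\boldsymbol\phi'=\mathbf L\boldsymbol\phi-\mathbf g$, where $\|\mathbf g\|_{C^n(J_1;\mathbb L^2)}\le M$ and, for $t<t'$ in $J_1$,*
$$\big\|\mathbf g^{(n)}(t')-\mathbf g^{(n)}(t)-(W(t')-W(t))S(t)\boldsymbol\zeta(t)\big\|\le M(t'-t)^\beta.\tag{3.3}$$

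*Proof.* Put $\alpha=\beta-1/2\in(1/4,1/2)$.

**Step 1. Localization.** The equation for $\boldsymbol\phi$ holds with $\mathbf g=V_\chi\boldsymbol\zeta$, where $V_\chi=\chi\mathbf B^*+\mathbf L\chi-\chi\mathbf L$. For $\mathbf y\in\mathbb H^1$, integration by parts gives
$$\chi\mathbf B^*\mathbf y=\chi\big((1+a_1)y-\nabla\cdot(yB_1),\ (1+a_2+B_1\cdot\nu)y_\Gamma-\nabla_\Gamma\cdot(y_\Gamma B_2)\big),$$
$$(\mathbf L\chi-\chi\mathbf L)\mathbf y=\big(-\mathcal A\nabla\chi\cdot\nabla y-\nabla\cdot(y\mathcal A\nabla\chi),\ -\mathcal A_\Gamma\nabla_\Gamma\chi\cdot\nabla_\Gamma y_\Gamma-\nabla_\Gamma\cdot(y_\Gamma\mathcal A_\Gamma\nabla_\Gamma\chi)+y_\Gamma\partial_\nu^{\mathcal A}\chi\big).$$
Thus $V_\chi\mathbf y$ depends only on the values of $\mathbf y$ near $\operatorname{supp}\chi$. By (H1) and (H2), $V_\chi$ is bounded in $C^{n+\alpha}(I;\mathcal L(\mathbb H^1,\mathbb L^2))$, and
$$\big\|V_\chi^{(n)}(t')-V_\chi^{(n)}(t)-(W(t')-W(t))S(t)\big\|_{\mathcal L(\mathbb H^1,\mathbb L^2)}\le C(t'-t)^\beta.\tag{3.4}$$

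**Step 2. Smoothing.** On $[t_0,\infty)$, define $\mathcal G\mathbf f(t)=\int_0^\infty e^{-r\mathbf L}\mathbf f(t+r)\,dr$. This operator commutes with time differentiation and has the following standard mapping properties:

- (a) $L^2(\mathbb L^2)\to L^\infty(\mathbb H^1)$;
- (b) $L^\infty(\mathbb L^2)\to C^{1/2}(\mathbb H^1)$, and $C^\gamma(\mathbb L^2)\to C^{\gamma+1/2}(\mathbb H^1)$ for $\gamma\in(0,1)\setminus\{1/2\}$;
- (c) $C^\alpha(\mathbb L^2)\to C^{5/4}(\mathbb L^2)\cap C(\mathbb H^2)$.

We include the verification. Property (a) is the Cauchy–Schwarz inequality in each eigendirection. For the others we use $\|\mathbf L^je^{-r\mathbf L}\|\le Cr^{-j}e^{-r/2}$. First,
$$\mathcal G\mathbf f(t+h)-\mathcal G\mathbf f(t)=\int_0^\infty\big(\mathbb 1_{r>h}e^{-(r-h)\mathbf L}-e^{-r\mathbf L}\big)(\mathbf f(t+r)-\mathbf f(t))\,dr.$$
In $\mathcal L(\mathbb L^2,\mathbb H^1)$, the kernel is bounded by $C(r^{-1/2}+|r-h|^{-1/2})$ for $r<2h$ and by $Chr^{-3/2}$ for $r>2h$. This proves (b) for bounded $\mathbf f$ and for $\gamma<1/2$. Next,
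$$(\mathcal G\mathbf f)'(t)=\mathbf L\mathcal G\mathbf f(t)-\mathbf f(t)=\int_0^\infty\mathbf Le^{-r\mathbf L}(\mathbf f(t+r)-\mathbf f(t))\,dr.$$
Replacing $t$ by $t+h$ changes $\mathbf f(t+r)-\mathbf f(t)$ by at most $2[\mathbf f]_{C^\gamma}\min(r,h)^\gamma$. Integrating against $r^{-3/2}e^{-r/2}$ proves (b) for $\gamma>1/2$. Integrating against $r^{-1}e^{-r/2}$, with $\min(r,h)^\alpha\le h^{1/4}r^{\alpha-1/4}$, proves (c).

**Step 3. Bootstrap.** If $\vartheta$ is a smooth time cutoff supported in $[t_0,t_0+\tau)$, then
$$\vartheta\chi\boldsymbol\zeta=\mathcal G(\vartheta V_\chi\boldsymbol\zeta-\vartheta'\chi\boldsymbol\zeta).$$
Apply this identity to a finite chain of cutoffs $(\vartheta,\chi)$, each equal to one near the support of the next, with $\vartheta=1$ on $J_1$ and $|\vartheta^{(j)}|\le C\tau^{-j}$. By (2.1), the first source is in $L^2(\mathbb L^2)$. By (a), (b) and Step 1, the following sources are successively in
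$$L^\infty,\quad C^\alpha,\quad C^{\alpha+1/2},\quad\dots,\quad C^{\alpha+n}$$
with values in $\mathbb L^2$. Each step costs a fixed power of $1/\tau$. A final application of (b) and (c) proves (3.2).

Finally, write $\mathbf g=V_\chi(\widetilde\chi\boldsymbol\zeta)$, where $\widetilde\chi\in C_c^\infty(U)$ equals one near $\operatorname{supp}\chi$, and apply Leibniz' rule. By (3.2) for $\widetilde\chi$, every term of $\mathbf g^{(n)}$ except $V_\chi^{(n)}(\widetilde\chi\boldsymbol\zeta)$ is $\beta$-Hölder in $\mathbb L^2$, with norm at most $M$. For the remaining term, (3.4) and the $C^\beta(\mathbb H^1)$ bound on $\widetilde\chi\boldsymbol\zeta$ give (3.3). ∎

The next proposition is the main step of the paper.

**Proposition 3.1.** *Let $0<\varepsilon\le\tau/(8n+8)$. On $\Omega_0$, outside an event of $\mathbb Q$-probability at most $C\varepsilon$,*
$$\sup_{t\in J_2}\|\zeta_\Gamma(t)\|_{L^2(\Gamma_0)}\le C\big(\varepsilon^{1/2}M+\varepsilon^{-p}D\big).\tag{3.5}$$

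*Proof.* We use Lemma 3.1 with $\chi=1$ on $U_0$. Set
$$\delta=\tau/4,\qquad\Lambda=\varepsilon^{-5/(\beta-3/4)},\qquad h=\Lambda^{-4}.$$
Then $\delta\Lambda\ge2$ and $(n+1)h\le\tau/8$. Fix $t\in J_2$. We compute $\boldsymbol\phi^{(n+1)}(t)$ in two ways.

**Step 1. From the future.** Duhamel's formula for $\boldsymbol\phi^{(n)}$ on $[t,t+\delta]\subset J_1$ gives
$$\boldsymbol\phi^{(n+1)}(t)=\int_0^\delta\mathbf Le^{-r\mathbf L}\big(\mathbf g^{(n)}(t+r)-\mathbf g^{(n)}(t)\big)dr+e^{-\delta\mathbf L}\big(\mathbf L\boldsymbol\phi^{(n)}(t+\delta)-\mathbf g^{(n)}(t)\big).$$
Define the random multiplier
$$\mathcal K_t(\lambda)=\int_0^\delta\lambda e^{-r\lambda}(W(t+r)-W(t))\,dr=\int_0^\delta(e^{-r\lambda}-e^{-\delta\lambda})\,d_rW(t+r).$$
On $\Omega_0$ we have $|\mathcal K_t|\le R$. By (3.2), (3.3) and the bound $\|\Pi_\Lambda\mathbf Le^{-r\mathbf L}\|\le Cr^{-1}e^{-r\Lambda/2}$,
$$\big\|\Pi_\Lambda\boldsymbol\phi^{(n+1)}(t)-\mathcal K_t(\mathbf L)\Pi_\Lambda S(t)\boldsymbol\zeta(t)\big\|\le CM(\Lambda^{-\beta}+e^{-\delta\Lambda})\le C\tau^{-1}M\Lambda^{-\beta}.\tag{3.6}$$
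We absorb the factor $\tau^{-1}$ into $M$.

**Step 2. From the past.** Define
$$\boldsymbol\xi_t=h^{-n-1}\sum_{j=0}^{n+1}(-1)^j\binom{n+1}j\chi\,\mathbf z(t-jh),\qquad d_t=\max_{0\le j\le n+1}\|(\boldsymbol\zeta-\mathbf z)(t-jh)\|.$$
The vector $\boldsymbol\xi_t$ is $\mathcal F_t$-measurable. The same difference quotient formed with $\boldsymbol\phi$ is an average of $\boldsymbol\phi^{(n+1)}$ over $[t-(n+1)h,t]\subset J_1$. Hence (3.2) gives
$$\|\boldsymbol\phi^{(n+1)}(t)-\boldsymbol\xi_t\|\le C(Mh^{1/4}+h^{-n-1}d_t).$$
Set $\mathbf X_t=\mathcal K_t(\mathbf L)\Pi_\Lambda S(t)\mathbf z(t)$. Replacing $\boldsymbol\zeta(t)$ by $\mathbf z(t)$ in (3.6) costs at most $Cd_t$. Since $h^{1/4}\le\Lambda^{-\beta}$, we obtain on $\Omega_0$
$$\|\mathbf X_t-\Pi_\Lambda\boldsymbol\xi_t\|\le C\big(M\Lambda^{-\beta}+h^{-n-1}d_t\big).\tag{3.7}$$

**Step 3. The future cannot be predicted.** This step takes place on the whole probability space, with no conditioning on $\Omega_0$. The vectors $S(t)\mathbf z(t)$ and $\boldsymbol\xi_t$ are $\mathcal F_t$-measurable, whereas $\mathcal K_t$ is independent of $\mathcal F_t$. Thus, given $\mathcal F_t$, the vector $\mathbf X_t$ is centred Gaussian.

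For $\lambda>\Lambda$, the Itô isometry and $\delta\lambda\ge2$ give
$$\mathbb E_{\mathbb Q}\,\mathcal K_t(\lambda)^2\ge\int_0^{1/\lambda}(e^{-1}-e^{-2})^2dr\ge\frac1{25\lambda}.$$
Therefore
$$\mathbb E_{\mathbb Q}\big[\|\mathbf X_t\|^2\mid\mathcal F_t\big]\ge\tfrac1{25}\|\Pi_\Lambda S(t)\mathbf z(t)\|_{-1}^2.$$
Apply Lemma 2.4 conditionally, with $\varepsilon^2$ in place of $\varepsilon$, and apply Chebyshev's inequality to $d_t$. Outside an event of $\mathbb Q$-probability at most $(n+4)\varepsilon^2$, we get
$$\|\Pi_\Lambda S(t)\mathbf z(t)\|_{-1}\le5\varepsilon^{-2}\|\mathbf X_t-\Pi_\Lambda\boldsymbol\xi_t\|,\qquad d_t\le D/\varepsilon.\tag{3.8}$$

**Step 4. Recovering the trace.** Where both (3.7) and (3.8) hold, the identity $\Lambda^{3/4-\beta}=\varepsilon^5$ gives
$$\Lambda^{3/4}\|\Pi_\Lambda S(t)\boldsymbol\zeta(t)\|_{-1}\le C(\varepsilon^3M+\varepsilon^{-p}D).$$
The pair $S(t)\boldsymbol\zeta(t)$ is bounded by $CM$ in $H^1(G)\times H^1(\Gamma)$, and its mismatch is $\chi(\kappa_2-\kappa_1)\zeta_\Gamma(t)$. Lemma 2.3 and (H3) yield
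$$\|\zeta_\Gamma(t)\|_{L^2(\Gamma_0)}^6\le CM^5(\varepsilon^3M+\varepsilon^{-p}D).$$
By Young's inequality, the bound in (3.5) holds at time $t$, with a larger $p$.

Apply this at the points of an $\varepsilon$-net of $J_2$ with at most $1/\varepsilon$ elements. The exceptional events have total probability at most $(n+4)\varepsilon$. By (3.2), moving from a net point to a time within distance $\varepsilon$ changes $\boldsymbol\phi$ by at most $\varepsilon M$ in $\mathbb L^2$. This proves (3.5). ∎

## 4. Main Observability Estimate: Proof of Theorem 1.1

We first prove a deterministic interpolation inequality. The trace suffices as an observation because the surface equation determines the conormal derivative.

**Proposition 4.1.** *On $\Omega_0$, with $m=\sup_{t\in J_2}\|\zeta_\Gamma(t)\|_{L^2(\Gamma_0)}$,*
$$\|\boldsymbol\zeta(t_0)\|\le e^{C/\tau}\,m^\theta\,\|\boldsymbol\zeta(t_0+\tau)\|^{1-\theta}.$$

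*Proof.* We may assume $M>0$, and we have $m\le M$. Call a quantity *small* if it is at most $C\tau^{-p}m^\theta M^{1-\theta}$ for some constants $C,p,\theta$. Finite sums of small quantities are small.

**Step 1. The Cauchy data are small.** Let $\chi_0\in C_c^\infty(U_0;[0,1])$ equal one on a ball $U'$ centred at $x_0$, and put $\psi=\chi_0\zeta_\Gamma$. This function is bounded by $m$ in $C(J_2;L^2(\Gamma))$. By (3.2), it is bounded by $CM$ in $C(J_2;H^2(\Gamma))$ and in $C^{5/4}(J_2;L^2(\Gamma))$. Interpolation in space and in time shows that $\psi$ is small in
$$C(J_2;H^1(\Gamma))\cap C^1(J_2;L^2(\Gamma)).$$

On $\Gamma\cap U'$, the surface equation reads
$$\partial_\nu^{\mathcal A}\zeta=\partial_t\psi+\nabla_\Gamma\cdot(\mathcal A_\Gamma\nabla_\Gamma\psi)+(a_2+B_1\cdot\nu)\psi-\nabla_\Gamma\cdot(\psi B_2).$$
Choose $\chi_1\in C_c^\infty(U')$ equal to one on a ball $\mathcal B$ centred at $x_0$. Uniformly on $J_2$, the function $\chi_1\partial_\nu^{\mathcal A}\zeta$ is small in $H^{-1}(\Gamma)$. By (3.2), it is bounded by $CM$ in $H^{1/2}(\Gamma)$. Hence it is small in $L^2(\Gamma)$.

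**Step 2. Extension across $\Gamma$.** Shrink $\mathcal B$ so that $\mathcal A$ has a symmetric positive definite $C^2$ extension to $\overline{\mathcal B}$. Put $w=\zeta-\mathcal E\psi$ in $\mathcal B\cap G$, and extend $w,a_1,B_1$ by zero to $\mathcal B$. The trace of $w$ vanishes on $\Gamma\cap\mathcal B$, so $\|w(t)\|_{H^1(\mathcal B)}\le CM$. In $J_2\times\mathcal B$ we have
$$\partial_tw+\nabla\cdot(\mathcal A\nabla w)+a_1w-\nabla\cdot(wB_1)=r,$$
where, for $\varphi\in H_0^1(\mathcal B)$,
$$\langle r,\varphi\rangle=\int_\Gamma(\psi B_1\cdot\nu-\partial_\nu^{\mathcal A}\zeta)\varphi\,d\sigma-\int_G\Big[(\mathcal E\partial_t\psi+a_1\mathcal E\psi)\varphi-\big(\mathcal A\nabla\mathcal E\psi-(\mathcal E\psi)B_1\big)\cdot\nabla\varphi\Big]dx.$$
By Step 1, $r$ is small in $L^2(J_2;H^{-1}(\mathcal B))$.

**Step 3. Propagation into the bulk.** Fix balls $\mathcal O\Subset\mathcal B\setminus\overline G$ and $G_0\Subset\mathcal B\cap G$. With $\Theta$ from Lemma 2.1(iii), choose numbers
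$$\max_{\overline{G_0}}\Theta<\Theta_1<\Theta_2<\Theta_*$$
and a function $\chi_2\in C_c^\infty(\mathcal B)$ equal to one on $\{\Theta\le\Theta_2\}$. Then $\chi_2w$ satisfies the same equation with source $\chi_2r+\widetilde r$. Here $\widetilde r$ is supported in $\{\Theta\ge\Theta_2\}$ and is bounded by $CM$ in $L^2$. We can write $\chi_2r=F_0+\nabla\cdot F$, with $F_0,F$ small in $L^2$ and vanishing near $\partial\mathcal B$.

Apply Lemma 2.1(iii) on $J_2$. The term on $\mathcal O$ vanishes. For $\mu\ge C/\tau$, the terms containing $a_1\chi_2w$ and $\chi_2wB_1$ are absorbed by the left-hand side. The function $(1+\rho^2)e^{-2\rho\Theta}$ is bounded uniformly in $\mu$. On a concentric subinterval $J_3\subset J_2$ of length $c\tau$, we have $\rho\Theta\le\mu\Theta_1$ in $G_0$. Consequently, for $\mu\ge C/\tau$,
$$\|w\|_{L^2(J_3\times G_0)}\le C\Big(\tau^{-p}e^{\mu\Theta_1}(m/M)^\theta+e^{-\mu(\Theta_2-\Theta_1)}\Big)M.$$
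Take $\mu=C/\tau+\theta\,\Theta_2^{-1}\log(M/m)$, or let $\mu\to\infty$ if $m=0$. Since $\mathcal E\psi$ is small, we obtain, with a new $\theta$,
$$\|\zeta\|_{L^2(J_3\times G_0)}\le e^{C/\tau}m^\theta M^{1-\theta}.$$
Lemma 2.1(ii) on $J_3$ and (2.1) complete the proof. ∎

**Proof of Theorem 1.1.**

**Step 1. One time step.** Combine Propositions 3.1 and 4.1 with Young's inequality. On $\Omega_0$, outside an event of $\mathbb Q$-probability at most $C\varepsilon$,
$$\|\boldsymbol\zeta(t_0)\|\le e^{C/\tau}\big(\varepsilon^{\theta/2}\|\boldsymbol\zeta(t_0+\tau)\|+\varepsilon^{-p}D\big).$$
Taking $\varepsilon=\eta^{4/\theta}$, we find constants $C_1,p\ge1$, now fixed, with the following property. If $0<\eta\le e^{-C_1/\tau}$, then
$$\|\boldsymbol\zeta(t_0)\|\le\eta\|\boldsymbol\zeta(t_0+\tau)\|+\eta^{-p}D\tag{4.1}$$
on $\Omega_0$, outside an event of $\mathbb Q$-probability at most $\eta$.

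**Step 2. Iteration along good sample paths.** Use the times (2.4) on $I$, with
$$K=\frac{C_1(p+2)}{|I|}+\log\frac8{\pi_0},$$
and apply (4.1) on each $[t_k,t_{k+1}]$ with $\eta=\eta_k$. The exceptional events have total $\mathbb Q$-probability at most $2e^{-K}\le\pi_0/4$. By Chebyshev's inequality, we also have $\|\boldsymbol\zeta(s)-\mathbf z(s)\|\le2\pi_0^{-1/2}D$ outside an event of $\mathbb Q$-probability at most $\pi_0/4$.

Since $\Omega_1\in\mathcal F_s$, we have $\mathbb Q(\Omega_0)\ge\pi_0$. Thus all these inequalities hold together on an event of $\mathbb Q$-probability at least $\pi_0/2$. On that event, Lemma 2.5 gives $\|\boldsymbol\zeta(T_1)\|\le2e^{pK}D$. By (2.1) and (3.1), on the same event,
$$\|\mathbf z(s)\|^2\le\mathcal C\,\mathbb E_{\mathbb Q}\int_s^T\|\mathbf Z\|^2dt,\qquad\mathcal C=\pi_0^{-C}e^{C(T-s+1/|I|)}.\tag{4.2}$$

**Step 3. Conclusion.** For $s=0$, the left-hand side of (4.2) is deterministic and the theorem follows. In general, take $\Omega_1=\{2^j<\|\mathbf z(s)\|\le2^{j+1}\}$ for each $j\in\mathbb Z$ for which this event has positive probability. Then (4.2) implies
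$$4^j\,\mathbb P(\Omega_1)\le\mathcal C\,\mathbb E\Big[\mathbb 1_{\Omega_1}\int_s^T\|\mathbf Z\|^2dt\Big].$$
Multiplying by $4$ and summing over $j$ proves (1.3). ∎

## 5. Application to Null and Approximate Controllability of System (NE)

**Proof of Theorem 1.2.** Itô's formula gives
$$\mathbb E\langle\mathbf y(T),\mathbf z_T\rangle=\langle\mathbf y_0,\mathbf z(0)\rangle+\mathbb E\int_0^T\langle\mathbf v,\mathbf Z\rangle\,dt.\tag{5.1}$$
Consider the subspace of $L^2_{\mathcal F}(0,T;\mathbb L^2)$ formed by the integrands $\mathbf Z$ of solutions of (1.2). By (1.3) with $s=0$, the functional $\mathbf Z\mapsto-\langle\mathbf y_0,\mathbf z(0)\rangle$ is well defined and bounded on this subspace. Its Riesz representative $\mathbf v$ in the closure satisfies the stated bound. By (5.1), the corresponding $\mathbf y(T)$ is orthogonal to every $\mathbf z_T$, so it vanishes.

Suppose next that $\mathbf z_T$ is orthogonal to all states reachable from zero. Then (5.1) gives $\mathbf Z=0$. By Theorem 1.1 and Lemma 2.2,
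$$\Phi(T,0)^*\mathbf z_T=\boldsymbol\zeta(0)=\mathbf z(0)=0\quad\text{a.s.}$$
Lemma 2.1(i) gives $\mathbf z_T=0$. Approximate controllability follows. ∎

**Proof of Theorem 1.3.** Multiplying $\mathbf y$ and $\mathbf v$ by $\exp(-\int_0^ta)$ reduces the problem to $a=0$.

Suppose that $H(X(t))$ is deterministic for every $t$. Then $\Phi$ is deterministic and $\mathbb E\mathbf y(T)=\Phi(T,0)\mathbf y_0$ for every control. This rules out approximate controllability. By Lemma 2.1(i), it also rules out $\mathbf y(T)=0$ when $\mathbf y_0\ne0$.

In the other case we verify (H). Define
$$H_j=(b_0\cdot\nabla)^jH,\qquad K_j=(b_1\cdot\nabla)H_j,$$
where the derivatives are taken in $\mathbb R^d$. The Stratonovich chain rule gives
$$dH_j(X)=H_{j+1}(X)\,dt+K_j(X)\circ dW.$$

Suppose that every process $K_j(X)$ vanishes identically. Then $t\mapsto H(X(t))$ is smooth, with $j$-th derivative $H_j(X(t))$. Cauchy's estimates along the analytic flow of $b_0$ give $\|H_j\|_{C^1(\Gamma)}\le A^{j+1}j!$ on any compact set, with $A$ depending on that set. Thus almost every path of $H(X)$ is analytic on $[0,T]$. Its Taylor coefficients at $0$ are deterministic, so $H(X)$ is deterministic, a contradiction.

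Let $n$ be the least index for which $K_n(X)$ does not vanish identically. Then $\partial_t^na_2=H_n(X)$. Put $\kappa_1=0$, $\kappa_2=K_n(X)$ and $\beta=4/5$. Almost surely, $W$ and $X$ are $2/5$-Hölder, and
$$|X(t')-X(t)-b_1(X(t))(W(t')-W(t))|\le C(\omega)(t'-t)^{4/5}\qquad(0\le t<t'\le T).$$
This is the controlled-path expansion of a Stratonovich solution [6, Chapters 8 and 9], applied after truncating $b_0,b_1$ outside large balls. Taylor's formula for $H_n$ now gives (H1) and (H2), with a finite random constant.

With positive probability, the continuous function $\kappa_2$ is nonzero somewhere in $[0,T]\times\Gamma$. Choose $I$, $U$ and $R$ from suitable countable families. For at least one such choice, (H1)–(H3) hold on an event of positive probability. Theorem 1.2 then applies. ∎

**Proof of Proposition 1.1.** Let $s=(T-\delta)^+$. The coefficients on $[s,T]$ are $\mathcal F_s$-measurable, so
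$$0=\mathbb E[\mathbf y(T)\mid\mathcal F_s]=\Phi(T,s)\mathbf y(s).$$
Lemma 2.1(i) gives $\mathbf y(s)=0$. Repeating the argument finitely many times yields $\mathbf y_0=0$. ∎

## 6. Application to Controllability by a Single Noise Control

We prove Theorem 1.4. Let $[t_0,t_0+\tau]\subset[0,T]$ with $\tau\le1$.

**Step 1. Observability on every short interval.** Let $\ell_*$ be a period of $f$. Choose $w_*\in\mathbb R$ and $r_*>0$ so that $|f'|\ge c$ within distance $2r_*$ of $w_*+\ell_*\mathbb Z$. Put $I=[T_1,T_2]=[t_0+\tau/4,t_0+\tau/2]$, and let $\Omega_0$ be the event
$$\operatorname{dist}(W(T_1),w_*+\ell_*\mathbb Z)\le r_*,\qquad\sup_I|W-W(T_1)|\le r_*,\qquad[W]_{C^{2/5}(I)}\le R_0.$$
Given $\mathcal F_{t_0}$, the first condition has probability at least $e^{-C/\tau}$, by periodicity and the form of the Gaussian density. The other two conditions are independent of $\mathcal F_{T_1}$. Their joint probability is at least that of the corresponding event on an interval of length one, which is positive for a large fixed $R_0$. Hence $\mathbb P(\Omega_0\mid\mathcal F_{t_0})\ge e^{-C/\tau}$.

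By Taylor's formula, (H) holds on $\Omega_0$ with $n=0$, $\beta=4/5$, $\kappa_1=0$ and $\kappa_2=f'(W)$, and with $R,U$ independent of $t_0,\tau$. Apply Theorem 1.1 with $s=t_0$ and final time $t_0+\tau/2$. Its constant is polynomial in $1/\pi_0$, so
$$\mathbb E\|\mathbf z(t_0)\|^2\le e^{C/\tau}\,\mathbb E\int_{t_0}^{t_0+\tau/2}\|\mathbf Z\|^2dt.\tag{6.1}$$

**Step 2. Removing $\widehat Z$.** There is no convection, so $\mathbf B^*$ is bounded on $\mathbb L^2$. Let $t_1=t_0+\tau$ and $P=1-\Pi_\Lambda$, a projection of finite rank. The drift of $\|P\mathbf z\|_1^2$ is
$$2\|P\mathbf z\|_2^2-2\langle\mathbf B^*\mathbf z,\mathbf LP\mathbf z\rangle+\|P\mathbf Z\|_1^2\ \ge\ \|P\mathbf Z\|_1^2-C\|\mathbf z\|^2.$$
Itô's formula for $(t_1-t)\|P\mathbf z\|_1^2$ and the energy estimate for (1.2) give
$$\mathbb E\int_{t_0}^{t_1}(t_1-t)\|P\mathbf Z\|_1^2dt\le C\,\mathbb E\int_{t_0}^{t_1}\|\mathbf z\|_1^2dt\le C\,\mathbb E\|\mathbf z(t_1)\|^2.$$
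Letting $\Lambda\to\infty$, we obtain the same bound for $\mathbf Z$. In particular, $\mathbf Z\in\mathbb H^1$ almost everywhere, so $\widehat Z=Z|_\Gamma$. By (2.3),
$$\|\mathbf Z\|^2\le C\|Z\|_{L^2(G)}\|\mathbf Z\|_1 .$$

Put $x(t)=(\mathbb E\|\mathbf z(t)\|^2)^{1/2}$ and $D_1^2=\mathbb E\iint_Q|Z|^2$. Then (6.1) and the Cauchy–Schwarz inequality give $x(t_0)^2\le e^{C/\tau}D_1\,x(t_0+\tau)$. Hence
$$x(t_0)\le\eta\,x(t_0+\tau)+\eta^{-2}D_1\qquad\text{for }0<\eta\le e^{-C/\tau}.$$
Apply Lemma 2.5 with $p=2$ and the times (2.4) on $[0,\min(T,1)]$. We obtain
$$\|\mathbf z(0)\|^2\le e^{C(1+1/T)}\,\mathbb E\iint_Q|Z|^2\,dx\,dt.$$
The duality argument of Section 5, with $\mathbf v=(v_1,0)$, gives the control and the upper bound.

**Step 3. The lower bound.** Let $T\le1$ and $\mathbf y_0=(y_0,0)$, where $y_0\in C_c^\infty(G)$ has unit $L^2$ norm. Let $\mathbf v$ be a null control, and put $\mathcal N^2=\mathbb E\int_0^T\|\mathbf v\|^2dt$. The mean $\bar y=\mathbb Ey$ satisfies
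$$\partial_t\bar y=\nabla\cdot(\mathcal A\nabla\bar y)\ \text{ in }Q,\qquad\bar y(T)=0,\qquad\|\bar y\|_{L^2(0,T;H^1(G))}\le C(1+\mathcal N).$$
Choose $\chi\in C_c^\infty(G)$ equal to one near $\operatorname{supp}y_0$. Then $\chi\bar y$ solves the Dirichlet problem with a source $F$ supported in $\operatorname{supp}\nabla\chi$, and $\|F\|_{L^2(Q)}\le C(1+\mathcal N)$. Denoting the Dirichlet semigroup by $S_D$, we have
$$0=\langle S_D(T)y_0,y_0\rangle+\int_0^T\langle F(t),S_D(T-t)y_0\rangle\,dt.$$
The first term tends to one as $T\to0$. The supports of $y_0$ and $\nabla\chi$ are at positive distance, so the Davies–Gaffney estimate [5] gives $\|S_D(t)y_0\|_{L^2(\operatorname{supp}\nabla\chi)}\le e^{-c/t}$. Thus $1/2\le Ce^{-c/T}(1+\mathcal N)$ for small $T$, which proves the lower bound. ∎
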